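# Multi-armed Bandit Experimental Design at All Horizons: The Exact Trade-off between Regret and Error Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive experiment is often analyzed many times while its treatment effects drift. Its performance is then described by two curves: the regret up to time $t$, and the error in estimating the average treatment effect (ATE) of the first $t$ units. Simchi-Levi and Wang showed that, at one horizon, the error times the square root of the regret is at least a constant, and that Pareto optimal designs match this bound up to logarithmic factors. We determine which pairs of curves can be attained at all horizons together, with the exact leading constant. Rewards may be chosen by an adaptive adversary, with no gap and no fixed best arm. A sharp product inequality at deterministic times is not sufficient for attainability, but its extension to pairs of random times is necessary and sufficient. One algorithm attains the frontier of every open convex class of reward distributions without knowing the class. For regret $t^{1-\alpha}$, the optimal error is exactly $(1-\alpha^2)^{-1/2}$ times its single-horizon value. When the drift decays like $t^{-\gamma}$, this factor is present for $\gamma<(1-\alpha)/2$ and absent for $\gamma>(1-\alpha)/2$.

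*Key words:* adaptive experimental design; adversarial bandits; Pareto optimality; anytime estimation

## 1. Introduction

A bandit experiment protects its participants by rarely assigning inferior treatments, which leaves little data for measuring how inferior they are. Simchi-Levi and Wang (2025) quantified this conflict. For stochastic bandits with gaps of constant order, the ATE error $e_\nu$ and the regret $\mathcal R_\nu$ at horizon $n$ satisfy
$$\max_\nu\, e_\nu(n)\sqrt{\mathcal R_\nu(n)}=\Omega(1),\tag{1}$$
and a design is Pareto optimal, ignoring constants and logarithms, exactly when the left side is $\widetilde{\mathcal O}(1)$. Their algorithms have regret $\widetilde{\mathcal O}(n^{1-\alpha})$ and error $\widetilde{\mathcal O}(n^{-(1-\alpha)/2})$. These rates persist under adversarial rewards if one arm is always best by a constant gap.

Inequality (1) treats each horizon separately. But exploration that is spent early, to make an interim analysis precise, says nothing about the effects on later participants. The horizons therefore compete for the same regret. This raises the question studied here: *which regret and error guarantees can one experiment meet at all horizons?*

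### 1.1. Preliminaries

Fix $K\ge2$. An *instance* $\nu=(P_1,\dots,P_K)$ consists of distributions on $[-1,1]$, with means $\mu_a$, variances $\sigma_a^2$ and gaps $\Delta(a)=\max_{a'}\mu_{a'}-\mu_a$.

In period $t$, an *environment* $\omega$ selects an instance $\nu_t=(P_{a,t})_a$ with means $\mu_{a,t}$. The choice may be random and may depend on everything before period $t$. Without seeing $\nu_t$, the experimenter draws an arm $A_t$ and observes $Y_t\sim P_{A_t,t}$. Point masses are allowed, so fixed potential outcomes are covered. The estimand is
$$\Delta_t^{(i,j)}=\frac1t\sum_{s\le t}(\mu_{i,s}-\mu_{j,s}),$$
as in Appendix D.3 of Simchi-Levi and Wang (2025). For constant effects it is the usual ATE.

A *design* is a sampling policy together with estimators $\hat\Delta_t^{(i,j)}$ for all $t$. Its regret and error are
$$\mathcal R_\omega(t)=\max_a\mathbb E\sum_{s\le t}(\mu_{a,s}-\mu_{A_s,s}),\qquad e_\omega(t)=\max_{i\ne j}\mathbb E\big|\hat\Delta_t^{(i,j)}-\Delta_t^{(i,j)}\big|.$$
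We write $\mathcal R_{\mathcal E}(t)$ and $e_{\mathcal E}(t)$ for their suprema over a set $\mathcal E$ of environments.

**Models.** Instances are mixed arm by arm and compared in the distance $\max_a\mathrm{TV}(P_a,P_a')$. Let $\mathcal E(\mathcal C)$ be the set of environments with $\nu_t\in\mathcal C$ for all $t$. A *model* $\mathcal E$ is a nonempty union of sets $\mathcal E(\mathcal C)$, where each $\mathcal C$ is nonempty, open and convex. Examples are:

- $\mathcal E_{\rm all}$, which contains every environment;
- $\mathcal E_{\rm gap}(\delta)$, in which some fixed arm is always better than the others by more than $\delta>0$;
- $\mathcal E(\mathcal C)$ for an arbitrarily small ball $\mathcal C$.

Unlike (1), we take the worst cases of regret and error separately. The last example shows that the results are nevertheless local.

Put $\rho(t)=\log(2t)$ if $\mathcal E\subset\mathcal E_{\rm gap}(\delta)$ for some $\delta>0$, and $\rho(t)=\sqrt t$ otherwise. For $\gamma\ge0$, let $\mathcal E^\gamma$ consist of the environments in $\mathcal E$ for which there are constants $\tilde\mu_1,\dots,\tilde\mu_K$ with
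$$|(\mu_{i,t}-\mu_{j,t})-(\tilde\mu_i-\tilde\mu_j)|\le t^{-\gamma}\quad\text{for all }t,i,j.$$
This limits the drift of the effects but not that of a common baseline.

**The constant.** With $c_a=\Delta(a)\sigma_a^2$, define
$$v(\nu)=\inf\Big\{\sum_a c_a/u_a:\ u_a>0,\ u_i+u_j\le1\text{ for all }i\ne j\Big\}.\tag{2}$$
Taking $u\equiv1/2$ shows $v(\nu)\le4K$. For a model, set
$$\kappa=\sup_\nu\sqrt{2v(\nu)/\pi},$$
where $\nu$ ranges over its sets $\mathcal C$. Openness gives $\kappa>0$. Appendix A evaluates (2). In particular, for $\mathcal E_{\rm all}$, and for $\mathcal E_{\rm gap}(\delta)$ with $\delta<4/3$,
$$\kappa^2=\frac{64}{27\pi}\quad(K=2),\qquad \kappa^2=\frac{128(K-1)}{27\pi}\quad(K\ge3).\tag{3}$$

**Schedules.** A *schedule* is a deterministic sequence $b=(b_s)_{s\ge1}$ of positive numbers, to be read as the regret spent in each period. Define
$$B_b(t)=\sum_{s\le t}b_s,\qquad \tau_b(t)=\frac1t\Big(\sum_{s\le t}\frac1{b_s}\Big)^{1/2}.$$

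### 1.2. Main Results and Contributions

First, we show that the attainable pairs of curves are, to leading order, exactly those lying above $(B_b,\kappa\tau_b)$ for some schedule $b$. Theorem 1 extracts a schedule from an arbitrary design, and Theorem 2 builds a design from an arbitrary schedule. Both are finite-time statements and need no regularity of the curves.

Second, Theorem 3 eliminates the schedule. It gives a necessary and sufficient condition on the two curves themselves. The restriction of this condition to one deterministic time is the product law $e\sqrt{\mathcal R}\ge\kappa$.

Third, we solve the problem for concave regret budgets (Theorem 4) and determine how much drift makes the horizons compete (Theorem 5). The product law misses the factor $(1-\alpha^2)^{-1/2}$ for the budget $t^{1-\alpha}$. It misses a factor of order $\sqrt{\log t}$ for the budgets $(\log t)^p$, $p>1$.

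### 1.3. Related Work

*Regret and inference in stochastic bandits.* Erraqabi et al. (2017) optimize a weighted combination of reward and estimation error. Ma et al. (2026) extend (1) to confidence intervals and general action spaces. They obtain the dependence on gaps and noise up to constants, for stationary rewards and a fixed horizon.

*Nonstationary experiments.* Liang and Bojinov (2023) mix a bandit algorithm with uniform randomization to obtain asymptotic confidence sequences for the running ATE. Wang et al. (2025), the closest work to ours after Simchi-Levi and Wang (2025), prove a fixed-horizon product bound for adversarial outcomes and analyze mixing rates $t^{-\alpha}$ with $\alpha<1/2$. In that literature, sums like $\sum_s1/b_s$ arise as variance bounds for inverse propensity weighting. We show that they constrain every policy and estimator, at all horizons together. Simchi-Levi et al. (2023) and Sahu and Wells (2026) study time-specific effects under linear trends and smooth drift, respectively. To our knowledge, the attainable region of curves has not been determined before.

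*Techniques.* Tuning propensities and predictors by online convex optimization follows Dai et al. (2023) and Chen et al. (2025). Adapting to an unknown convex class is the idea of opportunistic approachability (Bernstein et al. 2014), and our epochs with an inner and an outer learner resemble those of Marinov et al. (2026). We use Tsallis-INF (Zimmert and Seldin 2021) and the augmented inverse propensity estimator (Robins et al. 1994). The lower bound is a Bayesian local minimax argument in the tradition of Hájek (1972) and Gill and Levit (1995).

## 2. MAB Experimental Design at All Horizons

In this section, we present the lower bound, a matching algorithm, and the resulting condition for attainability. Proofs are in Appendix B.

### 2.1. A Lower Bound

Fix $\varepsilon\in(0,1/4]$ and an instance $\nu$ with $v(\nu)>0$. Let $\mathcal A_+=\{a:c_a>0\}$ and $\eta_0=\frac{\varepsilon}{12}\min_{a\in\mathcal A_+}\Delta(a)$. Divide time into consecutive blocks of lengths $n_1,n_2,\dots$, ending at times $T_1,T_2,\dots$. Choose amplitudes $\eta_k\in(0,\eta_0]$ with
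$$n_{k+1}\eta_{k+1}\ge q\,n_k\eta_k,\qquad q=\sqrt{1+\varepsilon/2}.\tag{4}$$

Draw independent variables $\theta_{k,a}$, uniform on $[-\eta_k,\eta_k]$. In block $k$, give each arm $a\in\mathcal A_+$ the distribution $(1+\theta_{k,a}(y-\mu_a))P_a(dy)$, whose mean is $\mu_a+\theta_{k,a}\sigma_a^2$. Leave the other arms unchanged. A best arm of $\nu$ stays best throughout. Let $R_k$ be the expected regret incurred in block $k$ under this prior.

**Lemma 1.** *There is $C_0$, depending only on $\nu$ and $\varepsilon$, such that under this prior every design satisfies, for all $k\ge1$ and $t\ge T_k$,*
$$\max_{i\ne j}\mathbb E\big|\hat\Delta_t^{(i,j)}-\Delta_t^{(i,j)}\big|\ge\frac{(1-\varepsilon)^3}{t}\left(\frac{2v(\nu)}{\pi}\sum_{l\le k}\frac{n_l^2}{R_l+C_0\eta_l^{-2}}\right)^{1/2}.$$

The numbers $R_l$ do not depend on $t$. Hence one schedule can describe the design at every horizon.

**Theorem 1.** *Fix a model $\mathcal E$, $\gamma\in[0,1/2)$ and $\varepsilon\in(0,1/4]$. There is $C$ such that for every design there is a schedule $b$ with*
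$$\mathcal R_{\mathcal E^\gamma}(t)\ge B_b(t)-Ct^{2\gamma}\log t,\qquad e_{\mathcal E^\gamma}(t)\ge(1-\varepsilon)^5\kappa\,\tau_b(t)\qquad\text{for all }t\ge C.$$
*In particular, the bounds with $\gamma=0$ hold for $\mathcal R_{\mathcal E}$ and $e_{\mathcal E}$.*

### 2.2. An Algorithm and a Matching Upper Bound

In each period, Tsallis-INF proposes an arm $\ell$. We replace it by $a\ne\ell$ with probability $\beta x_{\ell a}$, and we predict the reward of $a$ by $m_{\ell a}$. The schedule determines $\beta$. The matrices $x$ and $m$ are learned against dual variables $w$ and $\lambda$, which weight the variances and price the regret.

Fix $\varepsilon\in(0,1/4]$. The primal and dual variables are
$$z=(x,m)\in\mathcal Z=\big[\tfrac{\varepsilon}{2K},\tfrac1\varepsilon\big]^{K\times K}\times[-1,1]^{K\times K},$$
$$\xi=(w,\lambda)\in\Xi=\big\{w\in[0,1]^K:\textstyle\sum_aw_a=2\big\}\times[0,5K/\varepsilon].$$
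Define
$$f(\ell,a,y;z,\xi)=w_a\frac{(y-m_{\ell a})^2}{x_{\ell a}}+\lambda y\Big(\mathbb I_{a=\ell}\sum_{a'}x_{\ell a'}-x_{\ell a}\Big).$$
Let $D$ be the larger of the diameters of $\mathcal Z$ and $\Xi$. Let $G_0$ be the maximum of $\|\nabla_{z,\xi}f\|$ over all arguments with $|y|\le1$. Put
$$G=\frac{2KG_0}{\sqrt\varepsilon}+2,\qquad M=\Big\lceil\max\Big\{\Big(\frac{6DG}{\varepsilon}\Big)^2,\frac{96K^2}{\varepsilon^5}\Big\}\Big\rceil,\qquad \bar\beta=\frac{\varepsilon}{2K}.$$

Block $k$, denoted $\mathcal T_k$, consists of $M$ *epochs* of length $d_k$, where $d_1=\lceil M/\bar\beta\rceil$ and $d_{k+1}=\lfloor(1+\varepsilon)d_k\rfloor$. It has length $n_k=Md_k$ and ends at $T_k$, with $T_0=0$. We write $k(s)$ for the block containing $s$. The exploration rates are
$$\beta_1=\bar\beta,\qquad \beta_{k+1}=\min\Big\{\bar\beta,\ \frac1{n_{k+1}}\Big(M^2+\frac1{1+3\varepsilon}\sum_{s\in\mathcal T_k}b_s\Big)\Big\}.\tag{5}$$
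Note that $n_k\beta_k\ge M^2$ for every $k$.

**Algorithm 1 (`SPEND`).** The inputs are $b$ and $\varepsilon$. Start from any $z\in\mathcal Z$ and $\xi\in\Xi$. In period $t\in\mathcal T_k$, write $z_t$ for the current $z$ and proceed as follows.

1. Receive the proposal $I_t=\ell$ from Tsallis-INF, and toss a fair coin $\chi_t\in\{0,1\}$.
2. If $\chi_t=1$, play $\ell$. Otherwise play each $a\ne\ell$ with probability $2\beta_kx_{\ell a}$, and $\ell$ with the remaining probability. Averaged over the coin, the propensities are $p_t(a)=\beta_kx_{\ell a}$ for $a\ne\ell$ and $p_t(\ell)=1-\sum_{a\ne\ell}p_t(a)$.
3. Return the loss $(1-\chi_tY_t)/2$ to Tsallis-INF.
4. Set $\hat y_t(a)=m_{\ell a}+\mathbb I_{A_t=a}(Y_t-m_{\ell a})/p_t(a)$. Report $\hat\Delta_t^{(i,j)}=\frac1t\sum_{s\le t}(\hat y_s(i)-\hat y_s(j))$.
5. Let $\hat L_t(z,\xi)=f(\ell,A_t,Y_t;z,\xi)/p_t(A_t)-(1+\varepsilon)\lambda$, with $p_t$ held fixed. Replace $z$ by the projection onto $\mathcal Z$ of $z_t-\frac DG\sqrt{\beta_k/d_k}\,\nabla_z\hat L_t(z_t,\xi)$.
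6. If an epoch ends, let $\hat g$ be the average of $\nabla_\xi\hat L_s(z_s,\xi)$ over that epoch. Replace $\xi$ by the projection onto $\Xi$ of $\xi+D\hat g/(2G\sqrt M)$.

For the rest of this subsection, let $\mathcal C$ be any convex set of instances, let $v=\sup_{\nu\in\mathcal C}v(\nu)$, and let $\omega\in\mathcal E(\mathcal C)$. With $\ell=I_t$, define the normalized variance and exploration cost
$$V_{t,a}(z)=\frac{\int(y-m_{\ell a})^2P_{a,t}(dy)}{x_{\ell a}},\qquad r_t(z)=\sum_ax_{\ell a}(\mu_{\ell,t}-\mu_{a,t}).$$
The next lemma controls both within each block.

**Lemma 2.** *For every $k$, $t$ and $i\ne j$,*
$$\mathbb E\Big[\frac1{n_k}\sum_{s\in\mathcal T_k}\big(V_{s,i}(z_s)+V_{s,j}(z_s)\big)-v-3\varepsilon\Big]_+\le\varepsilon,\qquad \mathbb E\sum_{s\in\mathcal T_k,\,s\le t}r_s(z_s)\le(1+3\varepsilon)n_k.$$

The variance bound yields a sharp bound on the absolute error.

**Lemma 3.** *Fix $i\ne j$ and let $X_s=\hat y_s(i)-\hat y_s(j)-(\mu_{i,s}-\mu_{j,s})$. For deterministic weights $a_1,\dots,a_k>0$ and $t\le T_k$,*
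$$\mathbb E\Big|\sum_{s\le t}a_{k(s)}X_s\Big|\le\big(\sqrt{2v/\pi}+4\sqrt\varepsilon\big)\Big(\sum_{l\le k}\frac{a_l^2n_l}{\beta_l}\Big)^{1/2}.$$

**Theorem 2.** *There are a universal constant $c$ and a constant $C=C(K,\varepsilon)$ with the following property. For every schedule $b$, convex set $\mathcal C$, environment $\omega\in\mathcal E(\mathcal C)$ and $t\ge1$, `SPEND` satisfies $\mathbb E[\hat\Delta_t^{(i,j)}-\Delta_t^{(i,j)}]=0$ and*
$$\mathcal R_\omega(t)\le B_b(t)+C\log(2t)+c\sqrt{Kt},$$
$$e_\omega(t)\le(1+3\varepsilon)\big(\sqrt{2v/\pi}+4\sqrt\varepsilon\big)\tau_b(t)+C/\sqrt t.$$
*If $\omega\in\mathcal E_{\rm gap}(\delta)$, the term $c\sqrt{Kt}$ can be replaced by $cK\log(2t)/\delta$.*

The algorithm uses neither $\mathcal C$ nor $\delta$. Up to its tolerance $\varepsilon$ and the additive terms, it matches Theorem 1 in all models at once.

### 2.3. A Necessary and Sufficient Condition

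Call positive sequences $(R^\circ,e^\circ)$ *attainable* in $\mathcal E$ if, for every $\varepsilon>0$, some design has $\mathcal R_{\mathcal E}(t)\le(1+\varepsilon)R^\circ(t)$ and $e_{\mathcal E}(t)\le(1+\varepsilon)e^\circ(t)$ for all large $t$.

**Theorem 3.** *Fix a model, and suppose that $R^\circ(t)/\rho(t)\to\infty$ and $\sqrt t\,e^\circ(t)\to\infty$. The following are equivalent.*

*(a) The pair $(R^\circ,e^\circ)$ is attainable.*

*(b) For every $\varepsilon>0$, some schedule has $B_b(t)\le(1+\varepsilon)R^\circ(t)$ and $\kappa\tau_b(t)\le(1+\varepsilon)e^\circ(t)$ for all large $t$.*

*(c) With $S$ and $T$ ranging over bounded integer-valued random variables,*
$$\lim_{t_0\to\infty}\ \inf_{S,T\ge t_0}\ \frac{\sqrt{\mathbb E[R^\circ(S)]\ \mathbb E[T^2e^\circ(T)^2]}}{\sum_{s\ge1}\sqrt{\mathbb P(S\ge s)\,\mathbb P(T\ge s)}}\ \ge\ \kappa.\tag{6}$$

For $S=T=n$, the ratio in (6) is $e^\circ(n)\sqrt{R^\circ(n)}$, the product in (1). The next section shows that these deterministic choices are not enough.

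## 3. Pareto Optimal Curves and the Role of Drift

In this section, we evaluate the frontier for given regret budgets. Proofs are in Appendix C. Define
$$\mathrm{Opt}(\mathcal E;R^\circ,e^\circ)=\inf\ \limsup_{t\to\infty}\frac{e_{\mathcal E}(t)}{e^\circ(t)},$$
where the infimum is over designs with $\limsup_t\mathcal R_{\mathcal E}(t)/R^\circ(t)\le1$.

### 3.1. Concave Regret Budgets

A concave budget should be spent as it accrues. No other use of it lowers the error by a constant factor at all large horizons.

**Theorem 4.** *Fix a model $\mathcal E$. If $b$ is nonincreasing, $b_t\to0$ and $B_b(t)/\rho(t)\to\infty$, then $\mathrm{Opt}(\mathcal E;B_b,\tau_b)=\kappa$.*

**Corollary 1.** *For every model and $0<\alpha<1/2$,*
$$\mathrm{Opt}\big(\mathcal E;\,t^{1-\alpha},\,t^{-(1-\alpha)/2}\big)=\frac{\kappa}{\sqrt{1-\alpha^2}}.$$
*If $\mathcal E\subset\mathcal E_{\rm gap}(\delta)$, this holds for all $0<\alpha<1$, and for every $p>1$,*
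$$\mathrm{Opt}\big(\mathcal E;\,(\log t)^p,\,(\log t)^{-(p-1)/2}\big)=\frac{\kappa}{\sqrt{2p}}.$$

In the last case, the product law would allow an error of order $(\log t)^{-p/2}$. No design attains that order at all horizons.

### 3.2. Vanishing Drift and Adversarial Baseline Rewards

The factor in Corollary 1 appears as soon as the drift is polynomially larger than the target error.

**Theorem 5.** *Fix a model $\mathcal E$ and $\alpha\in(0,1)$ with $t^{1-\alpha}/\rho(t)\to\infty$. Then*
$$\mathrm{Opt}\big(\mathcal E^\gamma;\,t^{1-\alpha},\,t^{-(1-\alpha)/2}\big)=\begin{cases}\kappa/\sqrt{1-\alpha^2},&0\le\gamma<(1-\alpha)/2,\\[2pt] \kappa,&\gamma>(1-\alpha)/2.\end{cases}$$

Both values are approached by the sampling policy of `SPEND`; only the weights of the estimator differ. The second case covers constant effects with an adversarial baseline, the setting of Section 4 of Simchi-Levi and Wang (2025). Thus the horizons compete because the effects drift, and a moving baseline alone does not cause this.

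## 4. Concluding Remarks

We have characterized the regret and error curves that one bandit experiment can attain at all horizons. The leading constant is exact when the regret target grows faster than $\rho(t)$ and the error target decays more slowly than $t^{-1/2}$. We do not identify the constants on these two boundaries, or at the critical drift $\gamma=(1-\alpha)/2$. The additive constants in Theorem 2 are large and have not been optimized. Our guarantees concern the expected error at each time, and the corresponding frontier for confidence sequences is not treated here.

# Appendix

## A. Technical Details for Section 1

Let $c_{\max}=\max_ac_a$ and $c_{\rm rest}=\sum_ac_a-c_{\max}$. A feasible vector in (2) has at most one coordinate above $1/2$, and the objective is nonincreasing in each coordinate. We may therefore take one coordinate equal to $u\in[1/2,1)$ and the others equal to $1-u$. It is best to assign $u$ to the largest $c_a$. Minimizing $c_{\max}/u+c_{\rm rest}/(1-u)$ gives
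$$v(\nu)=\begin{cases}2(c_{\max}+c_{\rm rest}),&c_{\max}\le c_{\rm rest},\\ (\sqrt{c_{\max}}+\sqrt{c_{\rm rest}})^2,&c_{\max}>c_{\rm rest}.\end{cases}$$
A best arm has $c_a=0$. Every other arm has $c_a\le(1-\mu_a)(1-\mu_a^2)\le32/27$. Equality holds when one arm always pays $1$ and the others pay $\pm1$ with mean $-1/3$. Since $v$ is nondecreasing in each $c_a$, Eq. (3) follows.

## B. Technical Details for Section 2

### B.1. Proof to Lemma 1

Let $F$ be a large constant, chosen below. For $a\in\mathcal A_+$, let $N_{l,a}$ equal $F\eta_l^{-2}$ plus the expected number of pulls of $a$ in block $l$ under the prior. Put $\bar R_l=\sum_{a\in\mathcal A_+}\Delta(a)N_{l,a}$. Each perturbed gap is at least $(1-\varepsilon)\Delta(a)$. Hence, with $C_0=2KF$,
$$(1-\varepsilon)\bar R_l\le R_l+C_0\eta_l^{-2}.\tag{EC.1}$$

*Choosing a pair of arms.* Let $W=\sum_{l\le k}n_l^2/\bar R_l$. Let $U_a=\sigma_a^2\sum_{l\le k}n_l^2/N_{l,a}$ for $a\in\mathcal A_+$, and $U_a=0$ otherwise. For $a\in\mathcal A_+$, Cauchy–Schwarz gives
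$$\sigma_a^2W^2\le U_a\sum_{l\le k}n_l^2N_{l,a}/\bar R_l^2.$$
Multiplying by $\Delta(a)/U_a$ and summing, we get $\sum_{a\in\mathcal A_+}c_a/U_a\le1/W$.

Choose $i\ne j$ to maximize $U:=U_i+U_j$. For $\zeta>0$, the vector $u_a=(U_a+\zeta)/(U+2\zeta)$ is feasible in (2). Letting $\zeta\downarrow0$ yields
$$U\ge v(\nu)W.\tag{EC.2}$$

*Choosing a direction.* Let $\theta$ collect the parameters of the blocks that start by time $t$. For $l\le k$ and $a\in\{i,j\}\cap\mathcal A_+$, put
$$h_{l,a}=\pm\frac{(1-\varepsilon)^{3/2}\,n_l}{N_{l,a}\sqrt U},$$
with sign $+$ for $i$ and $-$ for $j$. All other coordinates of $h$ are zero. The derivative of $t\Delta_t^{(i,j)}$ along $h$ is $\sum_{l,a}n_l\sigma_a^2|h_{l,a}|=(1-\varepsilon)^{3/2}\sqrt U$. Thus
$$\psi(\theta)=\frac{t\Delta_t^{(i,j)}}{(1-\varepsilon)^{3/2}\sqrt U}$$
is affine with $\partial_h\psi=1$. We now check the other conditions of Lemma EC.1.

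Let $k(s)$ be the block containing $s$, and set $\theta_{l,a}=h_{l,a}=0$ for $a\notin\mathcal A_+$. The data, including the randomization of the design, have density
$$p_\theta=\prod_{s\le t}\big(1+\theta_{k(s),A_s}(Y_s-\mu_{A_s})\big)$$
with respect to their law at $\theta=0$. Each factor lies in $[1-\varepsilon,1+\varepsilon]$. Therefore $\partial_h^2\log p_\theta\ge-\Lambda$, where
$$\Lambda=(1-\varepsilon)^{-2}\sum_{s\le t}h_{k(s),A_s}^2(Y_s-\mu_{A_s})^2,\qquad \mathbb E\Lambda\le\frac{1+\varepsilon}{(1-\varepsilon)^2}\sum_{l,a}h_{l,a}^2\sigma_a^2N_{l,a}=1-\varepsilon^2.$$

Next, write $w_l=n_l\eta_l$. The quantity $n_l/(\eta_lN_{l,a})$ is at most $w_l/F$, and it equals $w_l^{-1}n_l^2/N_{l,a}$. For the indices with $w_l\le\sqrt{FU}$, use the first expression and the geometric growth (4). For the others, use the second. This gives
$$\sum_{l\le k}\frac{n_l}{\eta_lN_{l,a}}\le\Big(\frac q{q-1}+\sigma_a^{-2}\Big)\sqrt{U/F}.$$
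Consequently,
$$\sum_{l,a}\frac{|h_{l,a}|}{\eta_l}\le\frac2{\sqrt F}\Big(\frac q{q-1}+\max_{a\in\mathcal A_+}\sigma_a^{-2}\Big).$$
Choose $F=F(\nu,\varepsilon)$ so that this is at most the constant $\delta_0(\varepsilon)$ of Lemma EC.1. That lemma gives
$$t\,\mathbb E\big|\hat\Delta_t^{(i,j)}-\Delta_t^{(i,j)}\big|\ge(1-\varepsilon)^{5/2}\sqrt{2U/\pi}.$$
The claim follows from (EC.1) and (EC.2). Q.E.D.

### B.2. Proof to Theorem 1

Choose a set $\mathcal C$ of the model and $\nu\in\mathcal C$ with $2v(\nu)/\pi\ge(1-\varepsilon)\kappa^2$. Choose $\eta\in(0,\eta_0]$ so that $\mathcal C$ contains the closed ball of radius $\eta$ around $\nu$. Set
$$n_1=\lceil2/\varepsilon\rceil,\qquad n_{k+1}=\lfloor(1+\varepsilon)n_k\rfloor,\qquad \eta_k=\eta\,n_k^{-\gamma}.$$
Then $1+\varepsilon/2\le n_{k+1}/n_k\le1+\varepsilon$. Since $\gamma<1/2$, condition (4) holds. Moreover $T_k\le3n_k/\varepsilon$ and $\eta\le\varepsilon/6$, so $2\eta_k\le T_k^{-\gamma}$. Hence the prior is supported on $\mathcal E^\gamma$.

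Given a design, let $Q_k=R_k+C_0\eta_k^{-2}$. Define $b_s=Q_1/(\varepsilon n_1)$ on block $1$, and $b_s=Q_k/n_{k+1}$ on block $k+1$.

Let $t$ lie in block $k+1$ with $k\ge1$. The regret of each period is nonnegative, so $\sum_{l\le k}R_l\le\mathcal R_{\mathcal E^\gamma}(t)$. Also $k=\mathcal O(\log t)$, $\eta_l^{-2}\le\eta^{-2}t^{2\gamma}$ for $l\le k$, and $R_1\le2n_1$. Thus, with $C$ independent of the design,
$$B_b(t)\le Q_1/\varepsilon+\sum_{l\le k}Q_l\le\mathcal R_{\mathcal E^\gamma}(t)+Ct^{2\gamma}\log t.$$
On the other hand,
$$t^2\tau_b(t)^2\le\frac{\varepsilon n_1^2}{Q_1}+\sum_{l\le k}\frac{n_{l+1}^2}{Q_l}\le(1+\varepsilon)^3\sum_{l\le k}\frac{n_l^2}{Q_l}.$$
Lemma 1 now gives $e_{\mathcal E^\gamma}(t)\ge(1-\varepsilon)^{7/2}(1+\varepsilon)^{-3/2}\kappa\tau_b(t)\ge(1-\varepsilon)^5\kappa\tau_b(t)$. Enlarge $C$ so that $C>n_1$. Q.E.D.

### B.3. Proof to Lemma 2

Fix a block and drop its index from $n,d,\beta$. Let $\mathcal G_t$ be generated by everything up to and including $\nu_t$ and $I_t$, but not $\chi_t$. Since $p_t(I_t)\ge1/2\ge\beta/\varepsilon$, every arm, including the proposed one, satisfies
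$$p_t(a)\ge\beta x_{I_ta}\ge\beta\varepsilon/(2K).\tag{EC.3}$$
Define
$$L_t(z,\xi):=\mathbb E[\hat L_t(z,\xi)\mid\mathcal G_t]=\sum_aw_aV_{t,a}(z)+\lambda\big(r_t(z)-1-\varepsilon\big).$$
This function is affine in $\xi$ and in $\nu_t$. It is convex in $z$, because $(y-m)^2/x$ is jointly convex for $x>0$. By (EC.3) and the choice of $G$,
$$\mathbb E[\nabla\hat L_t\mid\mathcal G_t]=\nabla L_t,\qquad\|\nabla L_t\|\le G,\qquad\mathbb E[\|\nabla\hat L_t\|^2\mid\mathcal G_t]\le G^2/\beta.$$

*A comparator for each epoch.* Fix a realization and an epoch. For each proposal $\ell$ that occurs in it, average the instances $\nu_t$ over the periods of the epoch with $I_t=\ell$. The average lies in $\mathcal C$. Let $\mu_a,\sigma_a^2,\Delta(a)$ be its parameters, and choose $u$ feasible in (2) with objective at most $v+\varepsilon$.

Set $m^*_{\ell a}=\mu_a$, and let $x^*_{\ell a}$ be the projection of $\sigma_a^2/((v+\varepsilon)u_a)$ onto $[\varepsilon/(2K),1/\varepsilon]$. Rows of unused proposals are arbitrary. Over the periods with $I_t=\ell$, the averages of $r_t(z^*)$ and $V_{t,a}(z^*)$ are, respectively,
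$$\sum_ax^*_{\ell a}(\mu_\ell-\mu_a)\le\sum_ax^*_{\ell a}\Delta(a)\le1+\varepsilon,\qquad \frac{\sigma_a^2}{x^*_{\ell a}}\le(v+\varepsilon)u_a+\varepsilon.$$
Each admissible $w$ is a convex combination of indicators of pairs, so $\sum_aw_au_a\le1$. Summing over $\ell$, we obtain for every $\xi\in\Xi$
$$\frac1d\sum_{t\in\text{epoch}}L_t(z^*,\xi)\le v+3\varepsilon.\tag{EC.4}$$

*The primal updates.* Let $\xi_p$ be the dual variable in epoch $p\in[M]$, and let $\bar L_p(\xi)=\frac1d\sum_{t\in\text{epoch }p}L_t(z_t,\xi)$. Apply Lemma EC.2 with $N=d$ and $H=G/\sqrt\beta$. It is uniform in the comparator, so it covers the random point $z^*$. Convexity, (EC.4) and $\beta d\ge M$ give
$$\bar L_p(\xi_p)\le v+3\varepsilon+\zeta_p,\qquad\zeta_p\ge0,\quad\mathbb E\zeta_p\le3DG/\sqrt M.$$

*The dual updates.* Let $g_p$ be the gradient of the affine function $\bar L_p$, and let $\hat g_p$ be the vector used in step 6. Their difference is an average of $d$ martingale differences. Hence $\mathbb E\|\hat g_p-g_p\|^2\le G^2/(\beta d)\le G^2/M$, and so $\mathbb E\|\hat g_p\|^2\le4G^2$. By (EC.6), for all $J\le M$ and $\xi\in\Xi$,
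$$\sum_{p\le J}\big(\bar L_p(\xi)-\bar L_p(\xi_p)\big)\le\zeta_0:=DG\sqrt M+\frac{D}{4G\sqrt M}\sum_{p\le M}\|\hat g_p\|^2+D\sum_{p\le M}\|\hat g_p-g_p\|,$$
and $\mathbb E\zeta_0\le3DG\sqrt M$.

Put $\zeta=M^{-1}\sum_{p=0}^M\zeta_p$. Then $\zeta\ge0$ and $\mathbb E\zeta\le6DG/\sqrt M\le\varepsilon$. For all $J\le M$ and $\xi\in\Xi$,
$$\frac1n\sum_{t\in\text{first }J\text{ epochs}}L_t(z_t,\xi)\le v+3\varepsilon+\zeta.\tag{EC.5}$$

For the first claim, take $J=M$, $\lambda=0$, and $w$ the indicator of $\{i,j\}$.

For the second, take $\lambda=5K/\varepsilon$ and discard the nonnegative variance terms. Since $v+4\varepsilon\le5K$, the expected sum of $r_t(z_t)$ over the first $J$ epochs is at most $(1+2\varepsilon)n$. An incomplete epoch adds at most $2Kd/\varepsilon\le\varepsilon n$. Q.E.D.

### B.4. Proof to Lemma 3

We have $\mathbb E[X_s\mid\mathcal G_s]=0$. The events $\{A_s=i\}$ and $\{A_s=j\}$ are disjoint. So for $s\in\mathcal T_l$, (EC.3) gives
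$$\mathbb E[X_s^2\mid\mathcal G_s]\le\frac{V_{s,i}(z_s)+V_{s,j}(z_s)}{\beta_l}\le\frac{16K}{\varepsilon\beta_l},\qquad|X_s|\le\frac{4K}{\varepsilon\beta_l}+4\le\frac{6K}{\varepsilon\beta_l}.$$
Let $W_l=a_l^2n_l/\beta_l$ and $W=\sum_{l\le k}W_l$. Apply Lemma EC.3 to $(a_{k(s)}X_s)_{s\le t}$ with $V=(v+3\varepsilon)W$.

By Lemma 2, the total conditional variance $Q$ satisfies $\mathbb E(Q-V)_+\le\varepsilon W$. Since $n_l\beta_l\ge M^2$, the third absolute moments sum to at most
$$\frac{96K^2}{\varepsilon^2}\sum_{l\le k}\frac{W_l^{3/2}}{\sqrt{n_l\beta_l}}\le\frac{96K^2}{\varepsilon^2M}W^{3/2}\le\varepsilon^3W^{3/2}.$$
The resulting bound is $\big(\sqrt{2(v+3\varepsilon)/\pi}+\sqrt\varepsilon+2\varepsilon\big)\sqrt W$. For $\varepsilon\le1/4$, it is at most the stated one. Q.E.D.

### B.5. Proof to Theorem 2

Unbiasedness follows from $\mathbb E[X_s\mid\mathcal G_s]=0$. Let $t\in\mathcal T_k$. Block lengths grow by factors between $1+\varepsilon/2$ and $1+\varepsilon$. Hence $k=\mathcal O(\varepsilon^{-1}\log(2t))$ and $T_k\le n_1+2t$.

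*Regret.* Generate potential rewards $\tilde Y_s(a)\sim P_{a,s}$ with $Y_s=\tilde Y_s(A_s)$. Tsallis-INF receives coordinate $I_s$ of the loss vector $((1-\chi_s\tilde Y_s(a))/2)_a$. Given the past and $\nu_s$, this vector is independent of $I_s$ and has means $1/2-\mu_{a,s}/4$. Therefore $\max_a\mathbb E\sum_{s\le t}(\mu_{a,s}-\mu_{I_s,s})$ is four times the pseudo-regret of Tsallis-INF. By Theorem EC.1, it is at most $c\sqrt{Kt}$ in general, and at most $cK\log(2t)/\delta$ in $\mathcal E_{\rm gap}(\delta)$.

Next, $\mathbb E[\mu_{I_s,s}-\mu_{A_s,s}\mid\mathcal G_s]=\beta_{k(s)}r_s(z_s)$. By Lemma 2 and (5), the remaining regret is at most
$$(1+3\varepsilon)\sum_{l\le k}n_l\beta_l\le B_b(T_{k-1})+2(n_1+M^2k)\le B_b(t)+C\log(2t).$$

*Error.* Cauchy–Schwarz gives $n_l^2\le\big(\sum_{s\in\mathcal T_l}b_s\big)\big(\sum_{s\in\mathcal T_l}1/b_s\big)$. Since $(1+\varepsilon)^2\le1+3\varepsilon$, Eq. (5) yields
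$$\frac{n_{l+1}}{\beta_{l+1}}\le\frac{n_{l+1}}{\bar\beta}+(1+3\varepsilon)^2\sum_{s\in\mathcal T_l}\frac1{b_s}.$$
Thus $\sum_{l\le k}n_l/\beta_l\le(n_1+2t)/\bar\beta+(1+3\varepsilon)^2t^2\tau_b(t)^2$. Apply Lemma 3 with unit weights, divide by $t$, and use $v\le4K$ in the lower-order term. Q.E.D.

### B.6. Proof to Theorem 3

The assumptions give $\log t+\rho(t)=o(R^\circ(t))$ and $t^{-1/2}=o(e^\circ(t))$. Hence Theorem 1 with $\gamma=0$ shows that (a) implies (b). Since $\kappa>0$, Theorem 2 with a sufficiently small tolerance shows that (b) implies (a).

For any schedule,
$$\mathbb E B_b(S)=\sum_sb_s\,\mathbb P(S\ge s),\qquad\mathbb E[T^2\tau_b(T)^2]=\sum_s\frac{\mathbb P(T\ge s)}{b_s}.$$
By Cauchy–Schwarz, their product is at least the squared denominator in (6). So (b) implies that the limit in (6) is at least $\kappa(1+\varepsilon)^{-3/2}$ for every $\varepsilon>0$, which is (c).

Now assume (c). Fix $\varepsilon>0$, and choose $t_0$ for which the infimum in (6) is at least $\kappa/(1+\varepsilon)$. Put $W(t)=((1+\varepsilon)\,t\,e^\circ(t)/\kappa)^2$. We claim that for each $N\ge t_0$, the system
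$$\sum_{s\le t}b_s<(1+\varepsilon)R^\circ(t),\qquad\sum_{s\le t}\frac1{b_s}<(1+\varepsilon)W(t)\qquad(t_0\le t\le N)$$
has a solution $b\in(0,\infty)^N$.

Suppose not. Theorem EC.2 provides multipliers $f_t,g_t\ge0$, supported on $[t_0,N]$ and not all zero, such that for every $b$
$$\sum_{s\le N}\Big(F_sb_s+\frac{G_s}{b_s}\Big)\ge(1+\varepsilon)(A+A').$$
Here $F_s=\sum_{t\ge s}f_t$, $G_s=\sum_{t\ge s}g_t$, $A=\sum_tf_tR^\circ(t)$ and $A'=\sum_tg_tW(t)$.

The infimum of the left side over $b$ is $2\sum_s\sqrt{F_sG_s}$, and this is at most $2\sqrt{AA'}$. Indeed, that is trivial if $f$ or $g$ vanishes. Otherwise it follows from the choice of $t_0$, applied to $S$ and $T$ with laws proportional to $f$ and $g$. Since $2\sqrt{AA'}\le A+A'$ and $A+A'>0$, we have a contradiction.

In any solution, $b_s$ lies between $1/((1+\varepsilon)W(s\vee t_0))$ and $(1+\varepsilon)R^\circ(s\vee t_0)$. A diagonal subsequence as $N\to\infty$ therefore converges to a schedule. It satisfies $B_b(t)\le(1+\varepsilon)R^\circ(t)$ and $\kappa\tau_b(t)\le(1+\varepsilon)^{3/2}e^\circ(t)$ for all $t\ge t_0$. As $\varepsilon$ is arbitrary, (b) holds. Q.E.D.

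## C. Technical Details for Section 3

### C.1. Proof to Theorem 4

Since $b_t\to0$, we have $t\tau_b(t)^2\to\infty$. Letting $\varepsilon\downarrow0$ in Theorem 2 gives $\mathrm{Opt}\le\kappa$.

Conversely, suppose a design has $\mathcal R_{\mathcal E}(t)\le(1+o(1))B_b(t)$, and $e_{\mathcal E}(t)\le L\tau_b(t)$ for all large $t$. Let $b'$ be its schedule from Theorem 1 with $\gamma=0$, and put $\lambda=(L/((1-\varepsilon)^5\kappa))^2$. Then $B_{b'}(t)\le(1+o(1))B_b(t)$. Moreover, the partial sums $\sum_{s\le t}(1/b_s'-\lambda/b_s)$ are eventually nonpositive, so they are all at most some $C'\ge0$.

The weights $b_s^2$ are nonincreasing. Summation by parts therefore gives
$$\sum_{s\le t}\frac{b_s^2}{b_s'}\le\lambda B_b(t)+C'b_1^2.$$
By Cauchy–Schwarz,
$$B_b(t)^2\le B_{b'}(t)\big(\lambda B_b(t)+C'b_1^2\big).$$
Since $B_b(t)\to\infty$, this forces $\lambda\ge1$. Letting $\varepsilon\downarrow0$ gives $L\ge\kappa$. Q.E.D.

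### C.2. Proof to Corollary 1

For $b_s=s^{1-\alpha}-(s-1)^{1-\alpha}\sim(1-\alpha)s^{-\alpha}$, we have $B_b(t)=t^{1-\alpha}$ and $\tau_b(t)^2\sim t^{\alpha-1}/(1-\alpha^2)$.

For the second budget, take $b_s=p(\log s)^{p-1}/s$ for $s\ge\lceil\exp(p)\rceil$, and extend it backward as a constant. This schedule is nonincreasing, with $B_b(t)\sim(\log t)^p$ and $\tau_b(t)^2\sim1/(2p(\log t)^{p-1})$. Theorem 4 applies in both cases. Q.E.D.

### C.3. Proof to Theorem 5

Let $b_s=s^{1-\alpha}-(s-1)^{1-\alpha}$.

*The case $\gamma<(1-\alpha)/2$.* The upper bound follows from Corollary 1, because $\mathcal E^\gamma\subset\mathcal E$. For the lower bound, apply Theorem 1 with this $\gamma$. Its additive term $Ct^{2\gamma}\log t$ is $o(B_b(t))$, so the argument of Appendix C.1 applies unchanged to $\mathcal E^\gamma$.

*The case $\gamma>(1-\alpha)/2$: lower bound.* Choose $\nu$ and $\eta$ as in Appendix B.2. Apply Lemma 1 with $k=1$, $n_1=t$ and $\eta_1=\eta$. Up to time $t$, every environment in the prior agrees with an i.i.d. environment in $\mathcal E^\gamma$. Hence
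$$e_{\mathcal E^\gamma}(t)\ge\frac{(1-\varepsilon)^{7/2}\kappa}{\sqrt{\mathcal R_{\mathcal E^\gamma}(t)+C_0\eta^{-2}}}.$$
Since $C_0$ does not depend on $t$, we obtain $\mathrm{Opt}\ge\kappa$.

*The case $\gamma>(1-\alpha)/2$: upper bound.* Run `SPEND` with the schedule $b$. At time $t\in\mathcal T_{k+1}$ with $k\ge1$, report instead
$$\tilde\Delta_t^{(i,j)}=\frac1{\Sigma_k}\sum_{s\le T_k}\beta_{k(s)}\big(\hat y_s(i)-\hat y_s(j)\big),\qquad\Sigma_k=\sum_{l\le k}n_l\beta_l.$$
By Lemma 3 with $a_l=\beta_l$, the martingale part of the error has mean absolute value at most $(\kappa+4\sqrt\varepsilon)/\sqrt{\Sigma_k}$.

The cap $\bar\beta$ in (5) is active only finitely often, so $\Sigma_k\ge T_{k-1}^{1-\alpha}/(1+3\varepsilon)-\mathcal O(1)$. Also $t\le(1+\varepsilon)^2T_{k-1}+\mathcal O(1)$. Therefore
$$\liminf_t\ \Sigma_k/t^{1-\alpha}\ge(1+3\varepsilon)^{-2}.$$

It remains to compare the weighted and unweighted averages of the effects. Since $n_{k(s)}\ge\varepsilon s/3$, Eq. (5) gives $\beta_{k(s)}=\mathcal O(s^{-\alpha})$. Choose $\gamma'$ with $(1-\alpha)/2<\gamma'<\min\{\gamma,1-\alpha\}$. Comparing each average with $\tilde\mu_i-\tilde\mu_j$ bounds their difference, uniformly over $\mathcal E^\gamma$, by
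$$\mathcal O\Big(t^{\alpha-1}\sum_{s\le t}s^{-\alpha-\gamma'}+t^{-1}\sum_{s\le t}s^{-\gamma'}\Big)=\mathcal O(t^{-\gamma'})=o(t^{-(1-\alpha)/2}).$$
The regret bound of Theorem 2 is unchanged. Thus $\mathrm{Opt}\le(1+3\varepsilon)(\kappa+4\sqrt\varepsilon)$, and we let $\varepsilon\downarrow0$. Q.E.D.

## D. Useful Technical Tools

Throughout this section, $Z$ is an independent standard normal variable.

### D.1. A Bayesian Bound for Absolute Error

**Lemma EC.1.** *For each $\varepsilon\in(0,1)$ there is $\delta_0>0$ with the following property. Let $\theta$ be uniform on a box $\Theta=\prod_i[-\eta_i,\eta_i]$ of any finite dimension. Let the data $X$ have a positive density $p_\theta(X)$ that is twice continuously differentiable in $\theta$. Suppose that a vector $h$, an affine function $\psi$ and a statistic $\Lambda(X)\ge0$ satisfy*
$$\sum_i|h_i|/\eta_i\le\delta_0,\qquad\partial_h\psi=1,\qquad\partial_h^2\log p_\theta(X)\ge-\Lambda(X)\text{ on }\Theta,\qquad\mathbb E\Lambda\le1.$$
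*Then every estimator satisfies $\mathbb E|\hat\psi(X)-\psi(\theta)|\ge(1-\varepsilon)\sqrt{2/\pi}$.*

*Proof.* Let $H(r)=\mathbb P(|Z|\le r)$. Fix $0<r\le A$, and put $\Lambda'=\Lambda+1/A$. Condition on $X$ and on $\theta^\perp=\theta-\psi(\theta)h$. Then $\psi$ has a density $\varphi(u)\propto p_{\theta^\perp+uh}(X)$ on the interval $J=\{u:\theta^\perp+uh\in\Theta\}$, and $(\log\varphi)''\ge-\Lambda'$.

First suppose $[\hat\psi-A,\hat\psi+A]\subset J$. The function
$$u\mapsto\big(\varphi(\hat\psi+u)+\varphi(\hat\psi-u)\big)\exp(\Lambda'u^2/2)$$
is a sum of two log-convex functions on $[-A,A]$. It is convex and even, hence nondecreasing on $[0,A]$. Its average over $[0,r]$ with the weight $\exp(-\Lambda'u^2/2)$ is therefore at most its average over $[0,A]$. Since $\varphi$ has total mass one, it follows that
$$\mathbb P(|\psi-\hat\psi|\le r\mid X,\theta^\perp)\le\frac{H(r\sqrt{\Lambda'})}{H(A\sqrt{\Lambda'})}\le\frac{H(r\sqrt{\Lambda'})}{H(\sqrt A)}.$$

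If the inclusion fails and $|\psi-\hat\psi|\le r$, then one of the points $\theta\pm2Ah$ lies outside $\Theta$. This requires $|\theta_i|>\eta_i-2A|h_i|$ for some $i$, which has probability at most $2A\delta_0$.

The map $x\mapsto H(r\sqrt x)$ is concave and increasing. Jensen's inequality thus gives
$$\mathbb P(|\psi-\hat\psi|>r)\ge1-\frac{H(r\sqrt{1+1/A})}{H(\sqrt A)}-2A\delta_0.$$
Integrate over $r\in[0,r_0]$. Since $\int_0^\infty(1-H(r))\,dr=\sqrt{2/\pi}$, the claim follows by taking $r_0$ large, then $A\ge r_0$ large, and then $\delta_0$ small. Q.E.D.

### D.2. Projected Gradient Descent

On a compact convex set of diameter at most $D$, the projected iterates $z_{s+1}=\Pi(z_s-\vartheta\hat g_s)$ satisfy, for every $z$ in the set and every $N$ (Zinkevich 2003),
$$\sum_{s\le N}\langle\hat g_s,z_s-z\rangle\le\frac{D^2}{2\vartheta}+\frac\vartheta2\sum_{s\le N}\|\hat g_s\|^2.\tag{EC.6}$$

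**Lemma EC.2.** *Suppose that $z_1$ is $\mathcal G_1$-measurable and each $\hat g_s$ is $\mathcal G_{s+1}$-measurable, with $g_s=\mathbb E[\hat g_s\mid\mathcal G_s]$ and $\mathbb E\|\hat g_s\|^2\le H^2$. If $\vartheta=D/(H\sqrt N)$, then*
$$\mathbb E\Big[\max_z\sum_{s\le N}\langle g_s,z_s-z\rangle\Big]_+\le3DH\sqrt N.$$

*Proof.* The maximum is at most the right side of (EC.6) plus
$$\Big|\sum_s\langle g_s-\hat g_s,z_s-z_1\rangle\Big|+D\Big\|\sum_s(g_s-\hat g_s)\Big\|.$$
The right side of (EC.6) has expectation at most $DH\sqrt N$. By orthogonality of martingale differences, so does each of the two added terms. Q.E.D.

### D.3. The Absolute Moment of a Martingale

The proof below uses Lindeberg's replacement method; see Bolthausen (1982) for its martingale form.

**Lemma EC.3.** *Let $X_1,\dots,X_N$ be martingale differences with conditional variances $q_s$. Let $Q=\sum_sq_s$, and let $\Gamma>0$ satisfy $\Gamma\ge\sum_s\mathbb E|X_s|^3$. For every constant $V>0$,*
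$$\mathbb E\Big|\sum_sX_s\Big|\le\sqrt{2V/\pi}+\sqrt{\mathbb E(Q-V)_+}+2\Gamma^{1/3}.$$

*Proof.* Choose predictable $\lambda_s\in[0,1]$ with $\sum_{s\le t}\lambda_s^2q_s=\min\{V,\sum_{s\le t}q_s\}$ for every $t$. Since $(1-\lambda_s)^2\le1-\lambda_s^2$, the sum $\sum_s(1-\lambda_s)X_s$ has second moment at most $\mathbb E(Q-V)_+$. It remains to bound $\mathbb E|S_N|$, where $S_t=\sum_{s\le t}\lambda_sX_s$.

Let $\phi(x,u)=\mathbb E|x+\sqrt uZ|$. Its second derivative in $x$ is twice the $\mathcal N(0,u)$ density, so $|\partial_x^3\phi|\le1/(2u)$. Put $u_t=\Gamma^{2/3}+V-\sum_{s\le t}\lambda_s^2q_s$, which is predictable and at least $\Gamma^{2/3}$. Then
$$\phi(S_{t-1},u_{t-1})=\mathbb E_Z\,\phi(S_{t-1}+\lambda_t\sqrt{q_t}Z,\,u_t).$$
The variables $\lambda_tX_t$ and $\lambda_t\sqrt{q_t}Z$ have the same first two conditional moments. Taylor's theorem, together with $\mathbb E|Z|^3\le2$ and $\mathbb Eq_t^{3/2}\le\mathbb E|X_t|^3$, gives
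$$\mathbb E\phi(S_t,u_t)-\mathbb E\phi(S_{t-1},u_{t-1})\le\frac{\mathbb E|X_t|^3}{4\Gamma^{2/3}}.$$
Summing over $t$ and using $|x|\le\phi(x,u)$, we conclude that
$$\mathbb E|S_N|\le\sqrt{2(V+\Gamma^{2/3})/\pi}+\Gamma^{1/3}/4\le\sqrt{2V/\pi}+2\Gamma^{1/3}.$$
Q.E.D.

### D.4. Two Published Results

**Theorem EC.1** (consequence of Zimmert and Seldin 2021, Theorem 1). *There is a universal $c'$ with the following property. Against any adaptive, possibly randomized adversary with losses $\ell_s\in[0,1]^K$, Tsallis-INF satisfies, for every $t$,*
$$\max_a\mathbb E\sum_{s\le t}\big(\ell_s(I_s)-\ell_s(a)\big)\le c'\sqrt{Kt}.$$
*If the conditional mean loss of a fixed arm is always below that of every other arm by at least $\delta\in(0,1]$, the left side is also at most $c'K\log(2t)/\delta$.*

**Theorem EC.2** (Fan et al. 1957). *Let $\phi_1,\dots,\phi_m$ be real convex functions on a nonempty convex set. If no point satisfies $\phi_i<0$ for all $i$, then there are $\lambda_i\ge0$, not all zero, such that $\sum_i\lambda_i\phi_i\ge0$ on the whole set.*
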